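# Probabilistic query learning of simple deterministic languages on every distribution with persistent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajima and Kikui learn simple deterministic languages in polynomial time from membership queries and random examples, provided that the examples follow a special distribution and that every answer is correct. In this paper, we remove both conditions. The distribution is arbitrary. Each membership answer is wrong with an unknown probability $\eta<1/2$, and repeating a query repeats its answer. The learner still outputs an accurate simple deterministic grammar, in time polynomial in the usual parameters and the inverse of the margin between $\eta$ and $1/2$. We first give a learner which needs correct answers, and then a method which corrects almost all answers in a large batch. Running many copies of the learner side by side produces such batches.

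**Keywords:** Learning via query, Persistent noise, Distribution-free learning, Simple deterministic language

## 1. Introduction

Under cryptographic assumptions, context-free languages cannot be learned in polynomial time, even with membership queries (Angluin and Kharitonov, 1995). Simple deterministic languages are a subclass for which positive results exist. Ishizaka (1990) learns them from membership queries and equivalence queries on general context-free hypotheses. By the conversion of Angluin (1987), this gives a probabilistic learner on every distribution, whose output need not be simple deterministic. Simple deterministic outputs are obtained from a representative sample in (Tajima et al., 2004). They are obtained from random examples in (Tajima and Kikui, 2014), under a gap condition on the appearance probabilities of the nonterminals. All these algorithms need correct membership answers.

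A persistent error cannot be removed by asking again. Ron and Rubinfeld (1995) learn finite automata with persistent random errors on the uniform distribution. Related work treats random omissions (Angluin and Slonim, 1994; Bshouty and Owshanko, 2001) and a bounded amount of malicious error (Angluin et al., 1997). For recent experimental work on automata, see (Khmelnitsky et al., 2022; Chen et al., 2026). An automaton offers redundancy because many prefixes reach the same state. This fails for simple deterministic languages: in $\{w\#w^R\}$, no two prefixes $w\#$ have the same continuation.

In this paper, we prove that simple deterministic grammars can be learned in polynomial time **on every distribution, from membership queries with persistent random errors of any rate below $1/2$** (Theorem 15). The labels of the examples may be noisy too, and the bound does not involve the thickness of the grammar. The conclusion of (Tajima and Kikui, 2014) is the case of error rate zero on their distributions. The main step is the error correction of Section 4. The degree of our polynomial is very large, and we do not try to reduce it.

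## 2. Preliminaries

The empty word is $\lambda$, and $\triangle$ is symmetric difference. For a language $K$, let $u^{-1}K=\{v\mid uv\in K\}$, and let $\mathrm{Min}(K)$ be the set of words of $K$ with no proper prefix in $K$.

A *code* is a nonempty prefix-free language, possibly $\{\lambda\}$. A product of codes is a code. Its words factor uniquely, and membership tests find the factors from left to right. If $u$ is a prefix of a word of a code $K$, then $u^{-1}K$ is a code and
$$u^{-1}(KK')=(u^{-1}K)K'. \tag{1}$$

A *simple deterministic grammar* (SDG) $G=(N,\Sigma,P,S)$ has rules $A\to a\beta$ with $\beta\in N^*$ and $|\beta|\le2$, at most one for each $A\in N$ and $a\in\Sigma$. Its language is an *SDL*. The language $L_G(\alpha)$ generated from $\alpha\in N^*$ is empty or a code. If $p^{-1}L(G)\ne\emptyset$, the leftmost derivation of $|p|$ steps which produces $p$ ends in some $p\alpha$. We call $\alpha$ the *stack after $p$*. It satisfies $p^{-1}L(G)=L_G(\alpha)$ and $|\alpha|\le|p|+1$.

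A *simple set* is $\emptyset$, $\{\lambda\}$, or an SDL given by an SDG.

**Lemma 1** *The following constructions take polynomial time.*

*(a) A grammar which is an SDG, except that it has longer right sides and a nonempty start string, can be converted to an SDG.*

*(b) From an SDG $G$ and a word $p$, we can construct the simple set $p^{-1}L(G)$.*

*(c) From a finite prefix-free set $V$ and simple sets $L_u$ $(u\in V)$, we can construct an SDG for $\bigl(\bigcup_{u\in V}uL_u\bigr)\setminus\{\lambda\}$.*

**Proof** (a) Take a nonterminal $[\gamma]$ for every nonempty suffix of the start string or of a string $\beta$ in a rule. For $A\to a\beta$, take the rules $[A\gamma]\to a[\beta][\gamma]$, omitting empty brackets.

(b) Apply (a) with the stack after $p$, if it exists and is nonempty. The other cases are trivial.

(c) Discard each $u$ with $L_u=\emptyset$. The case $V\subseteq\{\lambda\}$ is trivial. Otherwise take a nonterminal $T_p$ for every proper prefix $p$ of a word of $V$. Add $T_p\to aT_{pa}$ if $pa$ is again such a prefix. If $pa\in V$, add $T_p\to a$ when $L_{pa}=\{\lambda\}$, and otherwise add $T_p\to aS_{pa}$, where $S_{pa}$ is the start symbol for $L_{pa}$. ∎

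We call construction (c) *gluing*.

**Definition 2** A *context* is a pair $(p,z)$ of words. It is *exact* for a code $K$ in a language $L$ if $\mathrm{Min}\{v\mid pvz\in L\}=K$. Equivalently, $pvz\in L$ for all $v\in K$, and $pvz\notin L$ for all $v$ with no prefix in $K$.

The next lemma is the observation behind (Ishizaka, 1990, Lemma 10).

**Lemma 3** *Let $p^{-1}L=KK'$ for codes $K,K'$. If $z\in K'$ has no proper suffix in $K'$, then $(p,z)$ is exact for $K$.*

**Proof** Clearly $pKz\subseteq L$. If $vz=v'z'$ with $v'\in K$ and $z'\in K'$, then $|z'|\ge|z|$. So $v'$ is a prefix of $v$. ∎

In particular, suppose that a node $A$ in the derivation tree of $pvz\in L(G)$ yields the displayed $v$. Then $(p,z')$ is exact for $L_G(A)$ for some suffix $z'$ of $z$.

The target is $L_t=L(G_t)$, with characteristic function $\chi$. Every nonterminal of $G_t$ generates a word, and $n$ is an upper bound on its number of rules. Random words are drawn independently from an arbitrary distribution $Pr$ on $\Sigma^*$. The learner has the following query.

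$\mathit{NOISY}(w)$

**Input:** $w\in\Sigma^*$.

**Output:** $\chi(w)\oplus\xi_w$.

The bits $\xi_w$ are drawn once, after the target and the distribution are fixed. They are independent of each other and of the examples, and each is $1$ with probability $\eta$. The learner knows only a number $0<\kappa\le1$ with $\eta\le(1-\kappa)/2$.

We write $\|\cdot\|$ for the spectral norm and use the following standard facts.

- A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum c_i^2)$. The same holds below the mean. A binomial variable of mean at least $2t$ is below $t$ with probability at most $e^{-t/4}$ (Hoeffding, 1963).
- The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. For such nets, $\|E\|\le2\max|x^{\top}Ey|$ over the net points (Vershynin, 2018, Chapter 4).
- For a rational matrix $F$, the convex function $\|Y-F\|$ can be minimized over matrices $Y$ with entries in $[0,1]$, to any given additive accuracy, in polynomial time (Grötschel et al., 1988).

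## 3. SDL learning algorithm via correct queries and a finite sample

This section builds a subroutine. It receives a finite set $\mathcal W$ of words of length at most $\ell$, and correct membership queries for a simple set $L$. It must fit $L$ on $\mathcal W$ with an output whose size is bounded independently of $|\mathcal W|$.

Candidates are generated and deleted as in (Ishizaka, 1990). To make the grammar deterministic, we use the cancellation properties of codes, which also underlie equivalence tests for SDGs (Korenjak and Hopcroft, 1966; Bastien et al., 2006). The next lemma is an effective form of Levi's lemma for codes.

**Lemma 4** *Let $U,V,U',V'$ be codes with membership tests. The following take polynomial time.*

*(a) Given $e\in U\triangle U'$ and a member of $V$ of length at most $d$, we can find a word of $UV\triangle U'V$ of length at most $|e|+d$.*

*(b) Suppose that we know a member of length at most $d$ of each code. Then we can find a word of $UV\triangle U'V'$ of length at most $2d$, or else, after possibly exchanging $(U,V)$ with $(U',V')$, a prefix $u$ of the known member of $U'$ with the following property. For $T=u^{-1}U'$, every word $e$ of $U'\triangle UT$ or of $V\triangle TV'$ can be turned into a word of $UV\triangle U'V'$ of length at most $|e|+2d$.*

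**Proof** (a) Let $y$ be the shortest suffix of the given member which is in $V$. Let $e'$ be the shortest prefix of $e$ in $U\cup U'$. If $e'$ were in both codes, prefix-freeness would give $e=e'$, which is impossible. Say $e'\in U$. Then $e'y\in UV$. No prefix of $e'$ is in $U'$, so $e'y\notin U'V$ by Lemma 3.

(b) Let $y$ be the shortest suffix of the known member of $V$ which is in $V\cup V'$. Exchange the pairs if necessary so that $y\in V'$. Let $u'$ be the known member of $U'$. If $u'y\notin UV$, we are done. Otherwise $u'y=uy'$ with $u\in U$ and $y'\in V$. The choice of $y$ gives $|y'|\ge|y|$, so $u$ is a prefix of $u'$.

By (1), $u^{-1}(UV)=V$ and $u^{-1}(U'V')=TV'$. Thus for $e\in V\triangle TV'$ we return $ue$.

For $e\in U'\triangle UT$, part (a) gives $e_1\in U'V'\triangle UTV'$. If $e_1\in UV\triangle U'V'$, we return it. Otherwise $e_1\in UV\triangle UTV'$. Then $e_1=u_1e_2$ with $u_1\in U$ and $e_2\in V\triangle TV'$, and we return $ue_2$. ∎

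**Definition 5** Let $L$ be a nonempty SDL. A *system* consists of:

- finitely many symbols $X$, each with a code $K_X\subseteq\Sigma^+$ and a member $w_X\in K_X$;
- a nonempty start string $\sigma$ of symbols;
- finitely many rules $\alpha\to a\beta$, where $\alpha,\beta$ are strings of symbols and $\alpha$ is nonempty.

We extend $K$ and $w$ to strings by concatenation. The *claims* of the system are $K_\sigma=L$ and, for each rule, $a^{-1}K_\alpha=K_\beta$. A *refutation* is a claim together with a word lying in exactly one of its sides.

A rule $\alpha\to a\beta$ rewrites $\alpha\gamma$ to $\beta\gamma$ while reading $a$. A word is *accepted* if it can be read while rewriting $\sigma$ to the empty string.

A system is *initial* if its symbols are contexts $X=(p,z)$ with $|pz|\le\ell$, $K_X=\mathrm{Min}\{v\mid pvz\in L\}$ and $|w_X|\le\ell$, its start string is the symbol $(\lambda,\lambda)$, and its rules have $|\alpha|=1$ and $|\beta|\le2$.

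**Lemma 6** *Given $\mathcal W$ and an initial system with $\nu$ symbols, we can find one of the following in polynomial time:*

- *a rule whose claim is false;*
- *an SDG of size polynomial in $\nu,|\Sigma|,\ell$ which generates every accepted word and no word of $\mathcal W\setminus L$.*

**Proof** We transform the system in steps, and stop if we find a refutation. Before each step, test $aw_\beta\in K_\alpha$ for every rule. A failure is a refutation. Otherwise each $a^{-1}K_\alpha$ is a code containing $w_\beta$, and we consider two cases.

*Case 1: some rule has a left side $\alpha'Z$ with $\alpha'$ nonempty.* Then $|aw_\beta|\ge2$, so the rule has the form $\alpha'Z\to a\beta'Z'$. Its claim is $UV=U'V'$, where
$$U=a^{-1}K_{\alpha'},\quad V=K_Z,\quad U'=K_{\beta'},\quad V'=K_{Z'}.$$
Factoring $aw_\beta$ gives a member of $U$. If $Z=Z'$, replace the rule by $\alpha'\to a\beta'$. This step is a *cancellation*. If $Z\ne Z'$, apply Lemma 4(b) and take the equation $V=TV'$.

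*Case 2: all left sides are single symbols, and there are rules $X\to a\beta$ and $X\to a\beta'$ with $\beta\ne\beta'$.* The words $w_\beta,w_{\beta'}$ lie in one code, so neither of $\beta,\beta'$ is a prefix of the other. Write $\beta=\gamma Z\gamma_1$ and $\beta'=\gamma Z'\gamma_2$ with $Z\ne Z'$. Apply Lemma 4(b) to
$$U=K_Z,\quad V=K_{\gamma_1},\quad U'=K_{Z'},\quad V'=K_{\gamma_2},$$
and take the equation $U'=UT$. If $e\in UV\triangle U'V'$, then $w_\gamma e$ refutes one of the two rules.

Whenever Lemma 4(b) is applied, it therefore gives either a refutation or an equation
$$K_{Y'}=TK_Y\quad\text{or}\quad K_{Y'}=K_YT \tag{2}$$
with $Y\ne Y'$, such that any word violating (2) can be turned into a refutation.

Test whether $w_{Y'}$ is in the right side of (2). If not, we obtain a refutation. Otherwise it has factors $v\in K_Y$ and $t\in T$. Replace $w_Y$ by $v$ if $v$ is shorter. If $t=\lambda$, then $T=\{\lambda\}$, and we replace $Y'$ by $Y$ everywhere. If $t\ne\lambda$, we introduce a symbol $\hat T$ with code $T$ and member $t$, and replace $Y'$ everywhere by $\hat TY$ or $Y\hat T$, according to (2). Then we remove $Y'$. This step is a *substitution*.

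*Running time.* No step increases the number of symbols or rules. The bounds $|w_X|,|w_\sigma|,|w_\alpha|\le\ell$ and $|w_\beta|\le2\ell$ are preserved, and they also bound the lengths of the strings. Every substitution decreases $\sum_X|w_X|$, so there are at most $\nu\ell$ substitutions. Between substitutions, each rule is cancelled at most $\ell$ times.

We store each $K_X$ as a product of codes $u^{-1}K$, where $K$ is a code of the initial system. By (1), the new code $T$ has this form too. After factors $\{\lambda\}$ are dropped, at most $|w_X|\le\ell$ factors remain. The words $u$ grow by $O(\ell)$ in each step. So all membership tests take polynomial time.

*Tracing refutations back.* A refutation after a step gives one before it, with a word longer by $O(\ell)$. For a cancellation, use Lemma 4(a). For a substitution, either the same word $e$ refutes the corresponding old claim, or one side of that claim changed its value on $e$. In the latter case some factor of $e$ (of $ae$, for a rule reading $a$) violates (2). We find it by trying all factors.

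The claim $K_\sigma=L$ is true initially. So every refutation leads in polynomial time to a false rule of the initial system.

*The output.* Both kinds of steps preserve accepting computations. When neither case applies, Lemma 1(a) turns the system into an SDG of the required size which generates all words accepted initially.

Suppose that it generates some $x\in\mathcal W\setminus L$. If $x\in K_\sigma$, then $x$ refutes $K_\sigma=L$. Otherwise follow the accepting computation, and test whether the unread part of $x$ belongs to the code of the current string. This is false at the beginning and true at the end. A step $X\to a\beta$ where it becomes true gives $e\in K_\beta$ with $ae\notin K_X$. This is again a refutation. ∎

---

**Algorithm 1:** fitting a finite set, $A_1$

1. If $\lambda\in L$, output $\{\lambda\}$. Otherwise, if $\mathcal W\cap L=\emptyset$, output $\emptyset$.
2. Let $C$ consist of one word of $\mathcal W\cap L$.
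3. Form an initial system. Its symbols are the contexts $(p,z)$ with $pz\notin L$ and $pvz\in C$ for some $v$. The known member is the prefix of $v$ in the code of the context. Its rules are all $X\to a\beta$ with $|\beta|\le2$ which have not been deleted.
4. Apply Lemma 6. If it returns a false rule, delete the rule and go to 3.
5. If the returned SDG misses a word of $\mathcal W\cap L$, add that word to $C$ and go to 3. Otherwise output the SDG.

---

**Lemma 7** *Let $L$ be $\emptyset$, $\{\lambda\}$, or the language of an SDG $G$ with at most $n$ rules. The deterministic algorithm $A_1$ outputs a simple set which agrees with $L$ on $\mathcal W$. Its time is polynomial in $n,|\Sigma|,\ell,|\mathcal W|$, and its output size is polynomial in $n,|\Sigma|,\ell$.*

**Proof** By Lemma 3, every nonterminal $A$ used in deriving $C$ has a symbol with code $L_G(A)$. Fix one for each $A$, taking $(\lambda,\lambda)$ for the start symbol. The resulting copies of the rules used in deriving $C$ have true claims, so they have not been deleted. Hence the system accepts every word derived by those rules alone.

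A word added in step 5 therefore uses a new rule of $G$. So $|C|\le n$, there are at most $n\ell^2$ symbols, and there are at most $3|\Sigma|(n\ell^2)^3$ deletions. Lemma 6 gives the remaining assertions. ∎

## 4. Correcting a batch of membership queries

Let $b,k,m$ be integers such that $b\ge\max(3,n,|\Sigma|)$, $k\ge b^3$, $m\ge b^3k^2$, and $k^2$ divides $m$. We receive a set $\mathcal X$ of at most $m$ words of length at most $b$. We can also evaluate a rational-valued function $F$ on words, which will be a rescaling of $\mathit{NOISY}$. The aim is to compute $\chi$ on all but $O(m/b)$ words of $\mathcal X$. Put
$$\mu=b^{-6},\quad M=2b^{12},\quad J=b^4(2M)^4,\quad \theta=\frac1{bJ},\quad \tau=\frac1{b^2J^3},\quad \omega=\frac{\tau}{48b^{12}J}.$$

The output is a *classifier*, that is, a list of pairs $(u,\Gamma_u)$ of a word and a context-free grammar. It accepts $x$ if, for some pair, $u$ is a prefix of $x$ and $x\in L(\Gamma_u)$. Its size will be at most $s$ bits, where $s$ is a polynomial in $b,k$ specified below, independent of $m$. Put $\Delta=m/(2bs)$. The analysis assumes two conditions.

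**Condition 1** Take any at most $k$ distinct contexts $(p,z)$ with $|pz|<b$, and any at most $k$ distinct words $v$ with $1\le|v|\le b$. The matrix with entries $(F-\chi)(pvz)$ has norm at most $\omega k$.

**Condition 2** For every classifier of at most $s$ bits, the sum of $(F-\chi)(x)$ over the accepted $x\in\mathcal X$ has absolute value at most $\Delta$.

We first separate the frequent parts of the words. For each $x\in\mathcal X$, take its shortest prefix which begins at most $m/k$ words of $\mathcal X$, if there is one. These prefixes form a prefix-free set $U$. The *group* $\mathcal X_u$ consists of the words of $\mathcal X$ beginning with $u\in U$. At each length, fewer than $k$ prefixes begin more than $m/k$ words. Hence $|U|\le b^2k$.

The *dictionary* $D$ consists of $\lambda$, the letters, and the words which are factors of more than $m/k^2$ words of $\mathcal X$. It is closed under taking factors, and
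$$|D|\le1+b+\tbinom{b+1}{2}k^2\le b^2k^2.$$
A word of $\mathcal X$ which is in no group belongs to $D$. For $v\notin D$, let $r(v)$ be the shortest prefix of $v$ outside $D$.

**Definition 8** An *occurrence* of $v\ne\lambda$ in $x$ is a triple $(p,v,z)$ with $pvz=x$. We form the following *tables*.

- The *global table* has a row for each occurrence $(p,v,z)$ in $\mathcal X$ such that $p$ has a prefix in $U$. It has a column for each occurrence in $\mathcal X$ with $v\notin D$. Its *order* is $h=b^2m$.
- The *table of $u\in U$* has a row for each occurrence in $\mathcal X_u$ with $p\notin D$. It has a column for each occurrence in $\mathcal X_u$ with $v\notin D$. Its order is $h=b^2m/k$.

A row stands for its context $(p,z)$ and a column for its word $v$. The corresponding cell stands for $pvz$. Thus $F$ and $\chi$ define matrices on each table.

A table of order $h$ has at most $h$ rows and $h$ columns. A context is repeated in at most $m/k$ rows of the global table, and in at most $m/k^2$ rows of any other table. A word is repeated in at most $bm/k^2$ columns. So all multiplicities are at most $h/k$. The orders of all tables sum to at most $2b^4m$.

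To *repair* a table, compute a matrix $Y$ with entries in $[0,1]$ which minimizes $\|Y-F\|$ up to an additive $\omega h$. Then round each entry to the nearer of $0$ and $1$. Approximations which preserve sums over rectangles are familiar from (Frieze and Kannan, 1999). The restriction to $[0,1]$ makes them accurate entry by entry on constant rectangles.

**Lemma 9** *If $\chi$ is constant on a rectangle $R\times C$ of a table of order $h$, then at most $6\omega h^2$ repaired entries in $R\times C$ are wrong.*

**Proof** Sort the rows by context and deal them cyclically into $h/k$ piles. Each pile has at most $k$ rows, with distinct contexts. Do the same for the columns. By Condition 1, each resulting block of $F-\chi$ has norm at most $\omega k$. Hence $\|F-\chi\|\le(h/k)\omega k=\omega h$.

Since $\chi$ is feasible, $\|Y-F\|\le2\omega h$, and so $\|Y-\chi\|\le3\omega h$. On $R\times C$, the entries of $Y-\chi$ are all nonnegative or all nonpositive. Therefore
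$$\sum_{R\times C}|Y-\chi|=\bigl|\mathbf 1_R^{\top}(Y-\chi)\mathbf 1_C\bigr|\le3\omega h^2.$$
Every wrongly rounded entry contributes at least $1/2$. ∎

From each table which has rows, draw $M$ rows independently and uniformly. We now construct a grammar $\Gamma_u$ for each group. Apart from its start symbol $S_u$, it has two kinds of *symbols*:

- a *literal* for each nonempty $v\in D$, which stands for the terminal string $v$;
- a nonterminal $(c,r)$ for each $r\in D\Sigma\setminus D$ and each row $c$ drawn from the global table or the table of $u$.

A literal *fits* only its own word. A nonterminal $(c,r)$ *fits* $v$ if $v\notin D$ and $r(v)=r$. At most $2M$ symbols fit any word.

An occurrence in $\mathcal X_u$ *carries* some of the symbols which fit its word. An occurrence of $v\in D$ carries the literal $v$. An occurrence $(p,v,z)$ with $v\notin D$ carries $(c,r(v))$ if the repaired row $c$ has:

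- entry $1$ in the column $(p,v,z)$;
- entry $0$ in every column $(p,v',v''z)$ with $v=v'v''$, $v'\notin D$ and $v''\ne\lambda$.

Consider a rule $Z\to Z_1\cdots Z_d$ with $1\le d\le3$, where $Z$ is a nonterminal $(c,r)$. An *instance* of it is an occurrence in $\mathcal X_u$, cut into $d$ consecutive occurrences which carry $Z_1,\dots,Z_d$. The instance *fails* if the whole occurrence does not carry $Z$.

A *top rule* has the form $S_u\to Z_1\cdots Z_d$ with $1\le d\le3$.

---

**Algorithm 2:** batch correction, $A_2$

1. Compute $U$, $D$ and the tables. Repair the tables and draw the rows.
2. In each group, keep a rule if it has an instance and at most a fraction $\tau$ of its instances fail.
3. For each top rule $\pi$ of the group $u$, let $I(\pi)$ be the set of words of $\mathcal X_u$ derivable from its right side by the kept rules. Keep $\pi$ if
$$\sum_{x\in I(\pi)}(1-F(x))\le\theta|I(\pi)|+\Delta.$$
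4. Output the pairs $(u,\Gamma_u)$, where $\Gamma_u$ consists of the kept rules and the kept top rules.

---

This takes polynomial time, whether or not the two conditions hold. In the output, a drawn row is named by a number in $\{1,\dots,2M\}$. There are at most $b^2k$ groups, each with at most $3Mb^3k^2$ symbols. So we can fix a polynomial $s=s(b,k)$ which bounds the total number of top rules, and the size of the classifier for every selection of rules and top rules. In particular, Condition 2 applies to every set $I(\pi)$.

Call a word of a group *unsound* if it contains a failing instance of a kept rule, and *sound* otherwise.

**Lemma 10** *There are at most $\tau Jm$ unsound words, and each word belongs to at most $J$ sets $I(\pi)$. The output accepts at most $2m/b$ words of $\mathcal X\setminus L_t$.*

**Proof** Call a rule $Z\to Z_1\cdots Z_d$ *admissible* if $Z$ fits $v_1\cdots v_d$ whenever each $Z_i$ fits $v_i$. It is enough that this holds for one fitting tuple. Indeed, if all $Z_i$ are literals, there is only one tuple. Otherwise let $Z_i=(c,r)$ be the first nonterminal. All the products begin with the same word $v_1\cdots v_{i-1}r$, which is outside $D$. So they have the same shortest prefix outside $D$.

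A word has at most $b^4$ occurrences cut into at most three pieces. Hence
$$\text{each word contains at most $J$ instances of admissible rules in total.} \tag{3}$$

A kept rule has an instance which does not fail, so it is admissible. By (3), the kept rules have at most $\tau Jm$ failing instances. By induction on derivations, a symbol fits every word which it derives. This gives the bound $J$ for the sets $I(\pi)$.

For a kept top rule, Condition 2 gives $|I(\pi)\setminus L_t|\le\theta|I(\pi)|+2\Delta$. The sum over these rules is at most $\theta Jm+2\Delta s=2m/b$. ∎

It remains to show that few words of $L_t$ are rejected. The following notions are used only in the analysis.

The *target codes* of the global table are the languages $L_{G_t}(A)$ of the nonterminals. Suppose that $\mathcal X_u$ meets $L_t$, and let $A_1\cdots A_e$ be the stack after $u$. Then $e\le b$, since every $A_i$ yields a nonempty word. The target codes of the table of $u$ are
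$$B_i=L_{G_t}(A_i\cdots A_e)\qquad(1\le i\le e).$$
The other tables have no target codes. So each table has at most $b$.

Fix a table of order $h$ and one of its target codes $K$. Let $R_K$ be the set of rows whose context is exact for $K$ in $L_t$. A column is *relevant* if its word is in $K$ or has no prefix in $K$. A row of $R_K$ is *accurate* if its repaired entries are wrong in at most $24\omega h/\mu$ relevant columns. If an accurate row has been drawn, fix one and call it $c_K$.

A word $x$ is *lost* if, for some table and target code $K$, an occurrence in $x$ is a row of $R_K$ and $c_K$ is undefined. It is *spoiled* if, for some defined $c_K$, an occurrence in $x$ is a relevant column at which $c_K$ is wrong.

**Lemma 11** *The expected number of lost words is at most $2m/b$. The number $\zeta$ of spoiled words is always at most $\tau m/(bJ)$.*

**Proof** Fix a table and a target code $K$. If $|R_K|<\mu h$, they account for fewer than $\mu h$ lost words.

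Suppose that $|R_K|\ge\mu h$. By exactness, $R_K$ and the relevant columns form two constant rectangles. By Lemma 9, these contain at most $12\omega h^2$ errors. So at most $\mu h/2$ rows of $R_K$ are inaccurate, and at least $\mu h/2$ are accurate. The draws miss all accurate rows with probability at most
$$(1-\mu/2)^M\le e^{-1/\mu}\le\mu.$$
Thus the expected number of words lost through $K$ is again at most $\mu h$.

Summing over tables and codes gives $b\mu\cdot2b^4m=2m/b$. In the same way,
$$\zeta\le b\cdot\frac{24\omega}{\mu}\cdot2b^4m=48b^{11}\omega m=\frac{\tau m}{bJ}.\qquad∎$$

**Theorem 12** *Under Conditions 1 and 2, the expected number of words of $\mathcal X$ misclassified by the output of $A_2$ is at most $10m/b$. The expectation is over the drawn rows.*

**Proof** Call a symbol *good* if it is a literal, or has the form $(c_K,r)$ with $r$ a prefix of a word of $K$. The *meaning* of a literal $v$ is $\{v\}$. The meaning of $(c_K,r)$ is $K\cap r\Sigma^*$. This is well defined, because an exact context determines its code. A good symbol fits every word of its meaning.

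We first show:

$(*)$ *In an unspoiled word, an occurrence of $v$ carries a good symbol if and only if $v$ is in its meaning.*

This is clear for literals. For $(c_K,r)$, we may assume that $v\notin D$ and $r(v)=r$, since otherwise both sides are false. There are three cases.

- If $v\in K$, the columns of $v$ and of its prefixes outside $D$ are relevant. Their entries are correct, so the symbol is carried.
- If $v$ has no prefix in $K$, its column is relevant and has entry $0$. The symbol is not carried.
- Suppose that a proper prefix $v'$ of $v$ is in $K$. Since $r$ is a prefix of a word of the code $K$, we have $|v'|\ge|r|$. So $v'\notin D$, and its column has entry $1$. The symbol is not carried.

This proves $(*)$.

Call a rule *true* if all its symbols are good and the product of the meanings on the right is contained in the meaning on the left. Meanings are nonempty, so true rules are admissible. Define true top rules in the same way, with $L_t$ as the meaning of $S_u$.

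By $(*)$, a true rule fails only in spoiled words. By (3), the true rules have at most $J\zeta$ failing instances. So the true rules which are not kept have at most
$$J\zeta/\tau\le m/b \tag{4}$$
instances in total.

Next, let $\pi$ be a true top rule. In a sound word, induction on derivations shows that an occurrence carries every symbol which derives its word. With $(*)$, this shows that every sound, unspoiled word of $I(\pi)$ is in $L_t$. If $\pi$ is not kept, Condition 2 gives $|I(\pi)\setminus L_t|>\theta|I(\pi)|$. By Lemma 10, the sets $I(\pi)$ of the true top rules which are not kept have total size at most
$$J(\zeta+\tau Jm)/\theta\le2m/b. \tag{5}$$

Now set aside the following words of $\mathcal X\cap L_t$.

| Words | Bound on their number |
|---|---|
| words in $D$ | $b^2k^2\le m/b$ |
| words in groups with $u\notin D$ | $b^2k\cdot m/k^2\le m/b$ |
| lost words | $2m/b$ in expectation |
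| spoiled words | $m/b$ |
| words containing an instance counted in (4) | $m/b$ |
| words in a set counted in (5) | $2m/b$ |

We claim that every remaining $x\in\mathcal X\cap L_t$ is accepted. It lies in a group with $u\in D$. Let $A_1\cdots A_e$ be the stack after $u$, and write $x=uv_1\cdots v_e$ with $v_i\in L_{G_t}(A_i)$. As $x\notin D$, there is a least $j\ge1$ with $uv_1\cdots v_j\notin D$. Cut $x$ into
$$uv_1\cdots v_{j-1}\in D,\qquad v_j\in L_{G_t}(A_j),\qquad v_{j+1}\cdots v_e\in B_{j+1},$$
omitting empty pieces.

Continue to cut every piece outside $D$. A piece derived from a nonterminal is cut according to its rule in $G_t$, into a letter and at most two further pieces. A piece $v_i\cdots v_e\in B_i$ is cut into $v_i\in L_{G_t}(A_i)$ and, if $i<e$, the rest in $B_{i+1}$.

Every piece outside $D$ now has a target code $K$, and $x$ contributes a row to $R_K$. For a nonterminal, the piece starts at or after the end of $u$, so Lemma 3 gives a row of the global table. For $B_i$, we have $i>j$. So $uv_1\cdots v_{i-1}\notin D$, and the exact context $(uv_1\cdots v_{i-1},\lambda)$ gives a row of the table of $u$. Since $x$ is not lost, $c_K$ is defined in both cases.

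Label a piece $v\in D$ by its literal, and any other piece $v$ by $(c_K,r(v))$. These symbols are good. The first cut gives a true top rule $\pi$.

Each later cut, of a piece with code $K$, gives a rule. This rule is admissible, because the cut supplies one fitting tuple. The product of the meanings on its right is contained in $K$. Hence the rule is true. By $(*)$ it has an instance in $x$, so it is kept. Thus $x\in I(\pi)$. Since $x$ was not set aside, $\pi$ is kept, and $x$ is accepted.

At most $8m/b$ words are set aside in expectation. Lemma 10 adds $2m/b$. ∎

## 5. Probabilistic learning on an arbitrary distribution

A single wrong answer can mislead $A_1$. We therefore divide a sample by prefixes into small parts, and run one copy of $A_1$ on each part. In every round, the queries of all copies are corrected as one batch.

Let $n,\ell,\kappa$ and $0<\varepsilon,\delta<1$ be given. We choose parameters in the following order.

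1. By Lemmas 1(b) and 7, there is a polynomial $z_0$ in $n,|\Sigma|,\ell$ with the following property. For $|u|\le\ell$, the word $u$ and the output of $A_1$ for $u^{-1}L_t$, on any set of words of length at most $\ell$, have a self-delimiting encoding of at most $z_0$ bits. Put $z_1=|\Sigma|\ell z_0+\ell+2$.
2. Put $g=\lceil256z_1/(\kappa\varepsilon)^2\rceil$.
3. Let $Q$ be a polynomial bound on the time of these runs of $A_1$ on at most $g$ words.
4. Put $b=\max(n,|\Sigma|,\ell+Q,20Qg^2)$. This determines $\omega$.
5. Put $k=\lceil8b^2(\omega\kappa)^{-2}(3b\ln(b+1)+\ln(972/\delta))\rceil$. This determines $s$.
6. Let $m$ be the least multiple of $k^2$ such that
$$m\ge b^3k^2\quad\text{and}\quad m\ge8b^2s^2\kappa^{-2}\bigl((s+1)Q+\ln(24/\delta)\bigr).$$

All these numbers are polynomial in $n,|\Sigma|,\ell,1/\kappa,1/\varepsilon,\ln(1/\delta)$, and they meet the requirements of Section 4. Put $\rho=1/\lceil8m/\varepsilon\rceil$.

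---

**Algorithm 3:** learning from unlabelled words and noisy queries, $A_3$

1. Draw $m$ words. Let $\mathcal S$ be the set of those of length at most $\ell$.
2. For each word of $\mathcal S$, take its shortest prefix which begins at most $g$ words of $\mathcal S$, if there is one. Let $V$ be the set of these prefixes.
3. For every multiple $\hat\eta$ of $1/m$ in $[0,(1-\kappa)/2]$, put
$$F(w)=\frac{\mathit{NOISY}(w)-\hat\eta}{1-2\hat\eta},$$
and perform the following *run* $\lceil\log_2(6/\delta)\rceil$ times.
   - For each $u\in V$, start a copy of $A_1$ on $u^{-1}\mathcal S$, limited to $Q$ steps.
   - In round $t=1,\dots,Q$, let $\mathcal X_t$ consist of the words $uw$ such that $w$ is the $t$-th query of copy $u$. Apply $A_2$ to $\mathcal X_t$, and answer the queries by its classifier.
   - If a copy fails to return a simple set within the limits $Q$ and $z_0$, take its output to be $\emptyset$.
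   - Glue the outputs into an SDG.
4. Among the SDGs of all runs, output one with the fewest disagreements with $\mathit{NOISY}$ on $\mathcal S$.

---

Later batches depend on errors which the learner has already seen. The next lemma handles this dependence by using the small size of the classifiers.

**Lemma 13** *Fix $\mathcal S$ and let $\hat\eta=\lfloor\eta m\rfloor/m$. With probability at least $1-\delta/3$ over the errors, $F$ satisfies Condition 1, and satisfies Condition 2 for every batch that can occur in a run.*

**Proof** The values $F(w)$ are independent. Their ranges have length at most $1/\kappa$, and $|\mathbb EF(w)-\chi(w)|\le1/(\kappa m)$.

Fix contexts and words as in Condition 1. The matrix $\mathbb EF-\chi$ has norm at most $k/(\kappa m)\le\omega k/2$. Let $E$ be the matrix $F-\mathbb EF$.

A word $w$ occupies at most $b^2$ cells, since $|p|$ and $|v|$ determine the factorization $w=pvz$. Take unit vectors $x,y$ and write $x^\top Ey$ as a linear combination of the variables $F(w)-\mathbb EF(w)$. By the Cauchy–Schwarz inequality, the squares of the coefficients sum to at most $b^2$. So $|x^\top Ey|>\omega k/4$ has probability at most $2\exp(-\omega^2\kappa^2k^2/(8b^2))$.

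There are at most $(b+1)^b$ words of length at most $b$. So there are at most $(b+1)^{3bk}$ choices of contexts and words, each with at most $81^k$ pairs of net points. By the choice of $k$, the union bound is at most $2(\delta/12)^k\le\delta/6$. Outside this event, $\|E\|\le\omega k/2$ for all choices, and Condition 1 holds.

The algorithm $A_1$ is deterministic. So $\mathcal X_t$ is determined by $\mathcal S$ and the preceding $t-1$ classifiers. Let these range over all classifiers of at most $s$ bits, and choose one more classifier to be tested in Condition 2. For $t\le Q$, this gives at most $2^{(s+1)Q+1}$ sets of at most $m$ words. This family does not depend on the errors.

On each set, the sum of $\mathbb EF-\chi$ has absolute value at most $1/\kappa\le\Delta/2$. The sum of $F-\mathbb EF$ exceeds $\Delta/2$ in absolute value with probability at most $2\exp(-\kappa^2m/(8b^2s^2))$. By the choice of $m$, the union bound is at most $\delta/6$. ∎

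Call a word $w$ *light* if $|w|\le\ell$ and $Pr(w)\le\rho$. The next proof uses selection by disagreements (Angluin and Laird, 1988) and the counting argument of Blumer et al. (1987).

**Theorem 14** *The algorithm $A_3$ runs in time polynomial in $n,|\Sigma|,\ell,1/\kappa,1/\varepsilon,\ln(1/\delta)$. With probability at least $1-\delta$, it outputs an SDG $H$ such that the light words of $L(H)\triangle L_t$ have total probability at most $\varepsilon$.*

**Proof** The time bound follows from the construction.

At each length, at most $m/g$ prefixes begin more than $g$ words of $\mathcal S$. Hence $|V|\le|\Sigma|\ell m/g$, and at most $(\ell+1)m/g$ words of $\mathcal S$ have no prefix in $V$.

Let $\mathcal H$ be the family of all SDGs glued from at most $|\Sigma|\ell m/g$ pairs of at most $z_0$ bits each. It contains the result of every run, and depends on neither the sample nor the errors. Our parameters give
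$$\ln|\mathcal H|\le\frac{z_1m}{g}\le\frac{\kappa^2\varepsilon^2m}{256},\qquad \frac{\kappa^2\varepsilon^2m}{256}\ge\ln\frac{12}{\delta}. \tag{6}$$
For $G\in\mathcal H$, let $e(G)$ be the number of words of $\mathcal S$ in $L(G)\triangle L_t$.

*Some run is good.* Fix $\mathcal S$ and errors for which the conclusion of Lemma 13 holds. Consider a run with the value $\hat\eta$ of that lemma. By Theorem 12, each round misclassifies at most $10m/b$ words in expectation, given the earlier rounds. The expected total is at most $10Qm/b\le m/(2g^2)$. So with probability at least $1/2$, the total is at most $m/g^2$.

Since $V$ is prefix-free, different copies contribute different words. Thus at most $m/g^2$ copies receive a wrong answer, and their parts contain at most $m/g$ words. By Lemma 7, every other copy is correct on its part. The glued grammar $H_0$ then satisfies
$$e(H_0)\le(\ell+2)m/g\le\varepsilon m/8.$$
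The repetitions find such an $H_0$ except with probability $\delta/6$.

*The selected grammar is good.* For fixed $\mathcal S$ and $G\in\mathcal H$, the number of disagreements with $\mathit{NOISY}$ has mean $\eta|\mathcal S|+(1-2\eta)e(G)$. By (6), all these numbers are within $\kappa\varepsilon m/16$ of their means, except with probability
$$2|\mathcal H|\exp(-\kappa^2\varepsilon^2m/128)\le\delta/6.$$
Then $e(H)\le e(H_0)+\varepsilon m/8\le\varepsilon m/4$.

*Generalization.* Given the earlier draws, a draw repeats a light word with probability at most $m\rho\le\varepsilon/8$. By comparison with a binomial variable, there are at most $\varepsilon m/4$ such repetitions, except with probability $e^{-\varepsilon^2m/32}\le\delta/6$. Thus at most $\varepsilon m/2$ draws are light words misclassified by $H$.

If the light errors of a fixed $G$ have total probability above $\varepsilon$, the chance of so few such draws is at most $e^{-\varepsilon^2m/2}$. By (6), the union bound over $\mathcal H$ is at most $\delta/6$. The failure probabilities, including that of Lemma 13, sum to at most $\delta$. ∎

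Without labels, words of large probability must be excepted. If one word has all the probability and two possible targets differ only on it, the learner sees just one noisy bit about them. Labelled examples remove the exception, which gives our main theorem.

**Theorem 15** *There is a randomized algorithm with the following property. Let $L_t$ be generated by an SDG with at most $n$ rules, and let $Pr$ be any distribution on $\Sigma^*$. The algorithm receives $n,\kappa,\varepsilon,\delta$ and has access to:*

- *membership queries with persistent random errors of an unknown rate $\eta\le(1-\kappa)/2$;*
- *random examples whose labels are flipped, independently for each example, with an unknown probability $\eta'\le(1-\kappa)/2$.*

*With probability at least $1-\delta$, it outputs an SDG $G_h$ such that*
$$\sum_{w\in L(G_h)\triangle L_t}Pr(w)\le\varepsilon.$$
*Its time is polynomial in $n,|\Sigma|,1/\kappa,1/\varepsilon,\ln(1/\delta)$ and the length of the longest example drawn.*

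**Proof** Draw $\lceil(2/\varepsilon)\ln(4/\delta)\rceil$ examples. Let $\ell$ be their maximum length, or $1$ if that is larger. Let $\ell_0$ be the least length such that longer words have total probability at most $\varepsilon/2$. Each draw has length at least $\ell_0$ with probability above $\varepsilon/2$. So $\ell\ge\ell_0$, except with probability $\delta/4$.

Run $A_3$ on fresh examples with accuracy $\varepsilon/2$ and confidence parameter $\delta/4$. Let $H$ be its output and $\rho$ its threshold.

Put $t=\lceil8\kappa^{-2}\ln(8/(\rho\delta))\rceil$ and draw $2t/\rho$ further examples. Let $\mathcal E$ be the set of words of length at most $\ell$ drawn at least $t$ times. Then $|\mathcal E|\le2/\rho$. Label each of these words by the majority of its first $t$ labels.

Except with probability $\rho^{-1}e^{-t/4}\le\delta/4$, the set $\mathcal E$ contains every word of length at most $\ell$ which is not light. Except with probability $2\rho^{-1}e^{-\kappa^2t/2}\le\delta/4$, all majority labels are correct. Assume both events, and let $\mathcal E^+,\mathcal E^-$ be the positive and negative parts of $\mathcal E$. Define
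$$L'=\mathcal E^+\cup\{w\in L(H)\setminus\mathcal E^-\mid w\text{ is neither a prefix nor an extension of a word of }\mathcal E^+\}.$$

This language is prefix-free and correct on $\mathcal E$. Since $L_t$ is prefix-free, every change from $L(H)$ to $L'$ corrects an error. So the errors of $L'$ are words longer than $\ell$ or light errors of $H$. Their total probability is at most $\varepsilon$.

It remains to construct an SDG for $L'$. Let $\Pi$ consist of $\lambda$ and the prefixes of the words of $\mathcal E$, and put
$$V'=(L'\cap\Pi)\cup\{u\in\Pi\Sigma\setminus\Pi\mid u^{-1}L'\ne\emptyset\}.$$
This set is prefix-free, and every word of $L'$ has a prefix in it. For $u\in L'\cap\Pi$, we have $u^{-1}L'=\{\lambda\}$. For $u\in\Pi\Sigma\setminus\Pi$, the set $u^{-1}L'$ is empty if $u$ has a prefix in $\mathcal E^+$, and equals $u^{-1}L(H)$ otherwise. Hence Lemma 1(b) and (c) give $G_h$ in polynomial time.

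If wrong majority labels make this construction impossible, the algorithm outputs $H$. The four failure probabilities sum to at most $\delta$. ∎

The theorem also covers the persistent random omissions of Angluin and Slonim (1994), at any rate up to $1-\kappa$. The learner replaces each omitted answer by a fair coin and stores the result.

When the example labels are correct, $n$ need not be known. For $i=1,2,\dots$, run the algorithm with parameters $2^i,\varepsilon/4,\delta/2^{i+1}$. Stop when its output errs on at most a fraction $\varepsilon/2$ of $\lceil8\varepsilon^{-2}\ln(2^{i+2}/\delta)\rceil$ fresh examples. With probability at least $1-\delta$, all these estimates are within $\varepsilon/4$ and the first run with $2^i\ge n$ succeeds. The process then stops by that run, with error at most $\varepsilon$.

## 6. Conclusion

Simple deterministic grammars can be learned in polynomial time from random examples and membership queries, with no condition on the distribution and with almost half of the answers persistently wrong. The proof corrects large batches of queries and confines each remaining error to a small part of the sample. We leave open a bound of practical degree, error rates which depend on the word, and exact identification from equivalence queries under the same errors.
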